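\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\gm}{\operatorname{gm}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Accelerating asynchronous Richardson iterations:\\
The trade-off between barriers and sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much synchronization is needed to accelerate an asynchronous Richardson iteration for $x=Tx+c$, where $T$ is symmetric and non-negative with spectral radius at most $1-1/\kappa$. We consider linear methods of any order, stationary or not, that use the same coefficients in all rows and whose local recurrences are bounded. They run asynchronously between $S$ barriers, and their sweeps are counted in asynchronous rounds. For $\kappa$ and $L$ above absolute constants, the least number of sweeps that guarantees accuracy $e^{-L}$ for all such matrices and all schedules is
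\[
\frac{\kappa L^2}{S+L}+\sqrt{\kappa}\,L
\]
up to absolute constant factors. Thus the best speedup over the first order method is proportional to the number of barriers per digit, until the Chebyshev rate is reached. An explicit method without inner products attains this bound for arbitrary delays. The lower bound also holds if coefficients are chosen adaptively at the barriers from any finite set. For methods that are stationary between barriers and stable with a constant polynomial in $\kappa$, it holds up to a factor $\log\kappa$ even if no delay exceeds one step.
\end{abstract}

\section{Introduction}

There are two classical ways to reduce the parallel running time of a fixed point iteration $x\leftarrow Tx+c$. One is to let the processors run without waiting for each other. If $T\ge0$ has spectral radius $1-1/\kappa$, this asynchronous iteration converges however the updates and delays are arranged, provided that all components keep being updated and old data is eventually discarded \cite{Baudet,BT,CM,FS}. It needs on the order of $\kappa$ sweeps per digit of accuracy. The other way is to use the second order Richardson or the Chebyshev method. For symmetric $T$ these need on the order of $\sqrt\kappa$ sweeps per digit \cite{GV}, but each sweep uses the completed result of the preceding one.

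Chow, Frommer and Szyld \cite{CFS} asked whether the two can be combined. They proved asynchronous convergence of second order Richardson for a range of parameters that, for ill-conditioned problems, is far from the optimal synchronous choice. In their experiments the optimal choice worked with few threads and often failed with many. They concluded that the second order method seems to need a much closer coupling of the threads than the first order method does.

This paper determines how much coupling acceleration needs, when coupling is measured by the number of barriers. We work with a class of linear methods, defined in Section~\ref{sec:setting}, that access $T$ only through products with possibly stale vectors. Within this class, and in the worst case over matrices and schedules, the answer is
\begin{equation}\label{eq:law}
(\text{sweeps per digit})\times(\text{barriers per digit})\asymp\kappa
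\end{equation}
as long as the number of barriers per digit lies between $1$ and $\sqrt\kappa$. Here $\asymp$ denotes equality up to absolute constant factors. The asynchronous first order method and the synchronous Chebyshev method give the two ends of this range. We show that every point in between can be attained and that no method of the class does better.

Earlier work on asynchronous acceleration treats other models. Hannah, Feng and Yin \cite{HFY} obtain an accelerated rate with randomly chosen coordinates and restricted delays. The rates in \cite{ADG,CarsonMa} are also for random coordinates, and are not accelerated. When the whole gradient is delayed by a fixed and known number $\tau\ge1$ of steps, about $\tau\sqrt\kappa$ steps per digit are necessary \cite{ASS}, and this is attained without idling in \cite{DREAM}. A Nesterov method that tolerates arbitrary delays is given in \cite{Pond}. Asynchronous sweeps have been used as inner iterations of a synchronous Krylov method, for example in \cite{ADG}. We know of no earlier result that determines the optimal dependence on the number of barriers.

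Section~\ref{sec:upper} gives the optimal method and Section~\ref{sec:lower} the matching lower bound. The schedules used for that bound have long delays. In Section~\ref{sec:one} we show that for stable stationary methods, delays of one step have almost the same effect.

\section{The setting}\label{sec:setting}

We solve $Ax=c$, where $A=I-T$, and denote the solution by $x^*$. A bound $\rho\in(0,1)$ is given, and we put $\eps=1-\rho$ and $\kappa=1/\eps$. We call $T\in\mathbb R^{n\times n}$ \emph{admissible} if
\[
T=T^{\mathsf T},\qquad T\ge0,\qquad \|T\|\le\rho .
\]
Inequalities and absolute values are entrywise, and $\|\cdot\|$ is the 2-norm. The point Jacobi splitting of a Stieltjes matrix has this form after a diagonal scaling. The letter $C$ denotes absolute constants, not always the same one. We measure accuracy by
\[
\err(x)=\eps\,\|x-x^*\|/\|c\| .
\]
The relative error and the relative residual both lie between $\err(x)$ and $2\kappa\err(x)$.

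\paragraph{Methods.}
Process $i$ holds row $X_i$ of an array $X\in\mathbb R^{n\times d}$, where $d$ is arbitrary. The other processes can read its first $m\ge1$ entries. We write these as $X_iB$, where $B$ consists of the first $m$ columns of the identity matrix.

The computation consists of $S$ asynchronous \emph{phases}. Each phase has its own sequences of real matrices $F_k$ and $G_k$. The $k$th update that process $i$ makes in the phase is
\begin{equation}\label{eq:update}
X_i\leftarrow X_iF_k+\Big(\sum_jT_{ij}\widehat X_jB\Big)G_k ,
\end{equation}
where $\widehat X_j$ is a value that $X_j$ had earlier in the same phase. Phase $j$ ends with a \emph{barrier}, at which all processes stop and $X$ is replaced by $XQ_j$ for a $d\times d$ matrix $Q_j$. Initially $X=c\,\mathbf e^{\mathsf T}Q_0$, where $\mathbf e$ is the first unit vector of $\mathbb R^d$. The result is $x=X\mathbf e$ after the last barrier. All coefficients may depend on $\rho$.

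If the sum in \eqref{eq:update} keeps a fixed value $y$, then updates $k+1,\dots,l$ map $X_i$ to $X_iF_{k,l}+yG_{k,l}$, where
\[
F_{k,l}=F_{k+1}\cdots F_l,\qquad G_{k,l}=\sum_{j=k+1}^{l}G_jF_{j,l}.
\]
We assume that in each phase
\begin{equation}\label{eq:bounded}
\sup_{0\le k\le l}\big(\|F_{k,l}\|+\|G_{k,l}\|\big)<\infty .
\end{equation}
This says that a process does not blow up while it receives no new data. The value of the supremum will play no role, and the phases need not converge.

We call such a scheme a \emph{method of Richardson type}. Examples with $m=1$ are first and second order Richardson with $0<\alpha<2$ and $|\beta|<1$ in the notation of \cite{CFS}, and the Chebyshev method in which each process uses its own iteration count. Inner-outer combinations of these methods are also included.

\paragraph{Schedules and cost.}
A \emph{schedule} for a phase specifies, for each of finitely many instants $k=1,2,\dots$, which processes update. It also specifies from which of the instants $0,\dots,k-1$ each of them takes each $\widehat X_j$.

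As usual, time is measured in rounds; cf.\ \cite{Baudet,BT}. A schedule \emph{contains $p$ rounds} if it has instants $0=k_0<k_1<\dots<k_p$ with the following property for $l=1,\dots,p$. At every instant $k\ge k_l$, each process has made an update, and its latest update read only values from instants $\ge k_{l-1}$. In a synchronous execution every step is a round.

A method prescribes a \emph{length} $t_j\ge1$ for phase $j$, and must work for every schedule of that phase that contains $t_j$ rounds. Its total length is $t=t_1+\dots+t_S$. An update uses a row of $T$ on $m$ vectors, so we call $W=mt$ the number of \emph{sweeps}. Additional updates made by fast processes are not counted.

\begin{theorem}\label{thm:main}
Let $W(\kappa,S,L)$ be the least number of sweeps of a method of Richardson type that has at most $S$ barriers and achieves $\err(x)\le e^{-L}$ for all admissible $T$, all $c\ne0$ and all schedules. There is an absolute constant $L_0$ such that, for $\kappa\ge8$, $S\ge1$ and $L\ge L_0$,
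\[
W(\kappa,S,L)\asymp\frac{\kappa L^2}{S+L}+\sqrt\kappa\,L .
\]
\end{theorem}

The proof is completed at the end of Section~\ref{sec:lower}.

\section{A second order method with asynchronous inner sweeps}\label{sec:upper}

We need the following standard consequence of non-negativity; cf.\ \cite{Baudet,BT}.

\begin{lemma}\label{lem:rounds}
Let $P\ge0$, and let $h\ge0$ satisfy $Ph\le h$. Suppose that the iteration $y\leftarrow Py+b$ has a fixed point $y^*$ and starts with $|y-y^*|\le h$. Then $|y-y^*|\le P^ph$ after any schedule that contains $p$ rounds.
\end{lemma}

\begin{proof}
Since $Ph\le h$, induction on the instants shows that the error is always bounded by $h$. Suppose that it is bounded by $P^{l-1}h$ from instant $k_{l-1}$ on. Every value held from instant $k_l$ on was computed from such values, so from then on the error is bounded by $P^lh$.
\end{proof}

Fix an integer $p$ with $1\le p\le\kappa$, and define
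\[
\sigma=e^{6/p}-1,\qquad \gamma=\sqrt{\frac{\eps}{\sigma+\eps}},\qquad \beta=\frac{1-\gamma}{1+\gamma}.
\]
Let $x^0=x^{-1}=x^{-2}=0$. Phase $k$ of the method is as follows.
\begin{enumerate}
\item Set $v^k=x^{k-1}+\beta(x^{k-1}-x^{k-2})$ and $y=3x^{k-1}-3x^{k-2}+x^{k-3}$.
\item Iterate $y\leftarrow(Ty+c+\sigma v^k)/(1+\sigma)$ asynchronously for at least $p$ rounds.
\item At the barrier, set $x^k=y$.
\end{enumerate}
This is a method of Richardson type with $m=1$ and $d=5$. The columns of $X$ are $y$, $c+\sigma v^k$, $c$, $x^{k-1}$ and $x^{k-2}$.

\begin{theorem}\label{thm:upper}
For every admissible $T$, every $c\neq0$, and all schedules that contain $p$ rounds in each phase,
\[
\err(x^k)\le3\exp\Big(-\frac{k}{41}\sqrt{\frac p\kappa}\Big),\qquad k\ge1 .
\]
\end{theorem}

We first comment on the design. The outer recurrence is the accelerated proximal point method \cite{Guler}, used with inexact inner solves as in Catalyst \cite{LMH}; see \cite{GO} for inexact second order Richardson. The usual analysis costs a logarithmic factor in the number of inner steps. In \cite{RECAPP} this factor is removed with an error criterion based on the objective function. Lemma~\ref{lem:rounds}, however, gives only entrywise control of the inner error.

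We therefore start the inner iteration from a quadratic extrapolation, a device familiar from time stepping \cite{ACW}. The inner error is then driven by third differences of the outer iterates. Estimate \eqref{eq:cubic} below shows that these differences respond to perturbations with a gain independent of $\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $6/p\le\sigma\le(e^6-1)/p$ and $\eps\le1/p$. Hence
\begin{equation}\label{eq:gamma}
e^{-3}\sqrt{p\eps}\le\gamma<\tfrac12,\qquad \gamma^2\sigma\ge\tfrac67\eps .
\end{equation}
Put $q=1-\gamma$ and $\varrho=q^{-1/2}\le\sqrt2$, and let
\[
P=T/(1+\sigma),\qquad Z=\sigma(\sigma I+A)^{-1}.
\]
Then $\|P^p\|\le e^{-6}$ and $0\le PZ\le Z$. The eigenvalues of $Z$ lie in $(0,1-\gamma^2]$.

\emph{Step 1: the inner errors.}
Let $u^k=v^k+c/\sigma$ for $k\ge1$, and $u^k=0$ for $k\le0$. The fixed point of phase $k$ is $Zu^k$. Define
\[
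e^k=x^k-Zu^k,\qquad f^k=u^k-3u^{k-1}+3u^{k-2}-u^{k-3}.
\]
Phase $k$ starts with the error $3e^{k-1}-3e^{k-2}+e^{k-3}-Zf^k$. Let $h^k=0$ for $k\le0$, and
\[
h^k=P^p\big(3h^{k-1}+3h^{k-2}+h^{k-3}+Z|f^k|\big),\qquad k\ge1 .
\]
The cone $\{h\ge0:Ph\le h\}$ contains $Z|f^k|$ and is invariant under $P$. By induction, Lemma~\ref{lem:rounds} therefore gives $|e^k|\le h^k$.

Fix $K$, and for a sequence of vectors write $\|h\|_*^2=\sum_{k=1}^K\varrho^{2k}\|h^k\|^2$. Since $3\varrho+3\varrho^2+\varrho^3\le14$, we obtain
\begin{equation}\label{eq:inner}
\|e\|_*\le\|h\|_*\le e^{-6}\big(14\|h\|_*+\|f\|_*\big).
\end{equation}

\emph{Step 2: the outer recurrence.}
We use formal power series such as $e(z)=\sum_{k\ge1}e^kz^k$. Let
\[
\phi(z)=(1+\beta)z-\beta z^2,\qquad D(z)=I-\phi(z)Z .
\]
The definitions give $x=Zu+e$ and $u=\phi x+zc/(\sigma(1-z))$. We solve these equations and use $Zc/\sigma=(I-Z)x^*$ and $1-\phi=(1-z)(1-\beta z)$. The result is
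\begin{align}
f(z)&=(1-z)^3D(z)^{-1}\phi(z)e(z)+z(1-z)^2D(z)^{-1}c/\sigma,\label{eq:f}\\
\sum_{k\ge1}(x^k-x^*)z^k&=D(z)^{-1}\big(e(z)-z(1-\beta z)Zx^*\big).\label{eq:x}
\end{align}

Write an eigenvalue of $Z$ as $s(1-\gamma^2)$ with $0<s\le1$. The corresponding eigenvalue of the normal matrix $D(z)$ is $1-s+sw^2$, where $w=1-qz$. Let $|qz|<1$ and $w=|w|e^{i\vartheta}$. Then $0<|w|<2\cos\vartheta$, and so
\[
|1-s+sw^2|\ge\Re\big(e^{-i\vartheta}(1-s+sw^2)\big)
=(1-s+s|w|^2)\cos\vartheta\ge|w|^3/8 .
\]
Thus $D^{-1}$ is analytic for $|z|<1/q$. On the circle $|z|=\varrho$ we have $|1-z|=\varrho|1-qz|$, which gives
\begin{equation}\label{eq:cubic}
\|(1-z)^3D(z)^{-1}\|\le8\varrho^3\le23,\qquad |z|=\varrho .
\end{equation}

On this circle $|\phi|\le5$, and the mean of $|z/(1-z)|^2$ is $1/\gamma$. The first $K$ coefficients of $f$ depend only on the first $K$ coefficients of $e$. We may therefore truncate $e$ in \eqref{eq:f} and apply Parseval's identity, to get
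\[
\|f\|_*\le115\|e\|_*+\frac{23\|c\|}{\sigma\sqrt\gamma}.
\]
Inserting this into \eqref{eq:inner} and using $e^6>403$, we find for every $K$ that
\begin{equation}\label{eq:e}
\|e\|_*\le\frac{\|c\|}{10\sigma\sqrt\gamma}.
\end{equation}

\emph{Step 3: the outer errors.}
Let $\sqrt s=\cos\psi$ with $0\le\psi<\pi/2$. Let $U_j=\sin((j+1)\psi)/\sin\psi$, with the value $j+1$ at $\psi=0$. The coefficient of $z^j$ in $(1-s+sw^2)^{-1}$ is $q^js^{j/2}U_j$, whose modulus is at most $(j+1)q^j$. Moreover, $\sum_j(j+1)^2q^j\le2/\gamma^3$. By the Cauchy--Schwarz inequality, \eqref{eq:e} and \eqref{eq:gamma}, the contribution of $e(z)$ to $\|x^k-x^*\|$ in \eqref{eq:x} is at most
\[
q^{k/2}\sqrt{2/\gamma^3}\;\frac{\|c\|}{10\sigma\sqrt\gamma}\le0.17\,q^{k/2}\|c\|/\eps .
\]

For $j\ge1$, the coefficient of $z^j$ in $(1-\beta z)(1-s+sw^2)^{-1}$ is
\[
q^j\Big(s^{j/2}\cos j\psi+s^{(j-1)/2}\Big(s-\frac1{1+\gamma}\Big)U_{j-1}\Big).
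\]
Since $|s-1/(1+\gamma)|\le\sin^2\psi+\gamma$, its modulus is at most $q^j(2+\gamma j)\le2q^{j/2}$. This bound also holds for $j=0$. The contribution of $x^*$ in \eqref{eq:x} is thus at most $2\sqrt2\,q^{k/2}\|c\|/\eps$.

Adding the two contributions gives $\err(x^k)\le3q^{k/2}\le3e^{-k\gamma/2}$, and \eqref{eq:gamma} completes the proof.
\end{proof}

\section{Methods of arbitrary order}\label{sec:lower}

For the lower bound we allow more freedom. An \emph{adaptive} method may choose, at each barrier, the matrix $Q_j$ and the recurrence and length of the next phase. It may use any rule, for example one based on inner products as in flexible Krylov methods. We require only that the choices come from a finite collection, fixed in advance, and that the lengths add up to at most $t$. The size of the collection does not enter the bound, so the entries of $Q_j$ may be arbitrary floating point numbers of a given format.

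\begin{theorem}\label{thm:lower}
Let $\kappa\ge8$. Consider a method of Richardson type, adaptive or not, with $S$ barriers, $m$ readable entries per process and total length at most $t$. There are an admissible $T$ with zero diagonal, a vector $c$ and schedules for which
\[
\log\frac1{\err(x)}\le C\Big(1+\frac t\kappa+\sqrt{\frac{mtS}\kappa}\Big).
\]
\end{theorem}

The classical bound for Krylov methods uses only the degree of the residual polynomial. We will use a second quantity, $mS$, which limits the growth of that polynomial on a small disc around $\rho$. The product form was suggested by Newman's inequality for M\"untz polynomials \cite{Newman}, in which the square of the degree is replaced by at most the degree times the number of terms.

\subsection{Residual polynomials}

On $[0,\rho]$ we use the measure and the norm
\[
d\nu=\frac{\sqrt\eps\,d\lambda}{\pi(1-\lambda)\sqrt{\rho-\lambda}},\qquad
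\|f\|_\nu^2=\int_0^\rho\Big|\frac{\eps f(\lambda)}{1-\lambda}\Big|^2d\nu .
\]
The total mass of $\nu$ is less than 1.

Given $N\ge1$, take a Gauss quadrature rule for $\eps^2(1-\lambda)^{-2}d\nu$ that is exact up to degree $2N$. It has nodes $\lambda_l\in(0,\rho)$ and weights $w_l>0$. Put $c_l=\sqrt{w_l}(1-\lambda_l)/\eps$, so that $\sum c_l^2<1$. Suppose that $T$ has orthonormal eigenvectors $u_l$ for the eigenvalues $\lambda_l$, that $c=\sum c_lu_l$, and that $c-Ax=R(T)c$ for a real polynomial $R$ of degree at most $N$. Then
\begin{equation}\label{eq:gauss}
\eps\|x-x^*\|=\|R\|_\nu,\qquad\|c\|<1 .
\end{equation}

Let $\eps<r\le1/4$ and $\mathcal I=[\rho-r,\rho]$. The geometric mean
\[
\gm(f)=\exp\Big(\frac1r\int_{\mathcal I}\log|f(\lambda)|\,d\lambda\Big)
\]
is multiplicative. Jensen's inequality and the formula for $d\nu$ give
\begin{equation}\label{eq:gmnorm}
\gm(f)\le\Big(\frac1r\int_{\mathcal I}|f|^2d\lambda\Big)^{1/2}\le6(r/\eps)^{5/4}\|f\|_\nu .
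\end{equation}
For a polynomial $f$ and an integer $N\ge0$ we also have
\begin{equation}\label{eq:gmpoly}
|\zeta^Nf(\zeta)|\le e^{6rN}\,22^{\deg f}\gm(\lambda^Nf),\qquad|\zeta-\rho|\le2r .
\end{equation}
It suffices to check this factor by factor. For the factor $\lambda$, note that $\rho+2r\le(1+6r)(\rho-r)$. For a factor $\lambda-z_0$ with $|z_0-\rho|\le2r$, we have $|\zeta-z_0|\le4r$ and $\gm(\lambda-z_0)\ge r/(2e)$, the minimum being attained when $z_0$ is the midpoint of $\mathcal I$. If $|z_0-\rho|>2r$, then $|\zeta-z_0|\le4|\lambda-z_0|$ throughout $\mathcal I$.

\begin{lemma}\label{lem:two}
Let $\eps<r\le1/4$, and let $R$ be a polynomial with $R(1)=1$ and $\|R\|_\nu\le\delta$.
\begin{itemize}
\item[(i)] If $K\ge0$ and $|R(\zeta)|\le\delta e^K$ for $|\zeta-\rho|\le r$, then $\log(1/\delta)\le3+2K\sqrt{\eps/r}$.
\item[(ii)] In any case, $\log(1/\delta)\le C(1+\sqrt\eps\,\deg R)$.
\end{itemize}
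\end{lemma}

\begin{proof}
The function $\log|R(\rho+w^2)/\delta|$ is subharmonic and has the value $\log(1/\delta)$ at $w=\sqrt\eps$. This value is at most the integral of the function against the harmonic measure of the half disc $\{|w|<\sqrt r,\ \Re w>0\}$ at that point; see \cite{Ransford}.

The semicircle has harmonic measure $\frac4\pi\arctan\sqrt{\eps/r}\le2\sqrt{\eps/r}$. On the diameter $w=iy$, the harmonic measure is at most that of the half plane, which is $\sqrt\eps\,dy/(\pi(\eps+y^2))$. Its image under $\lambda=\rho-y^2$ agrees with $\nu$ on $[0,\rho]$. Hence
\[
\log(1/\delta)\le2K\sqrt{\eps/r}+\int\log^+|R/\delta|\,d\nu .
\]
To bound the integral, use
\[
\log^+\Big|\frac R\delta\Big|\le\frac{\eps|R|}{\delta(1-\lambda)}+\log\frac{1-\lambda}\eps .
\]
The first term has integral at most 1, by the Cauchy--Schwarz inequality. The second has integral at most $\frac1\pi\int_{\mathbb R}\frac{\log(1+y^2)}{1+y^2}dy=\log4$. This proves (i).

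For (ii), take $r=1/4$. By \eqref{eq:gmnorm} and \eqref{eq:gmpoly}, part (i) applies with $K=C(1+\deg R+\log(r/\eps))$. It remains to note that $\sqrt{\eps/r}\log(r/\eps)\le1$.
\end{proof}

\subsection{Reduction to first order}

The next lemma shows that long delays remove the effect of local memory and of varying coefficients. It uses the standard way of producing idempotents from Ramsey's theorem.

Given $0=k_0<k_1<\cdots$, consider the schedule in which all processes update at every instant, and updates $k_{l-1}+1,\dots,k_l$ read the values of instant $k_{l-1}$. We call it a \emph{frozen} schedule, and we call this group of updates its $l$th round. If $X=u\xi$, where $Tu=\lambda u$ and $\xi$ is a row vector, then round $l$ multiplies $\xi$ on the right by
\[
F_{k_{l-1},k_l}+\lambda BG_{k_{l-1},k_l}.
\]

\begin{lemma}\label{lem:ramsey}
For each phase satisfying \eqref{eq:bounded} there is a sequence of frozen schedules along which, for every $N\ge0$, the product of the first $N+2$ of these factors converges to a matrix polynomial $\Phi(\lambda,N)$ of degree at most $N+2$. It has the form
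\begin{equation}\label{eq:Phi}
\Phi(\lambda,N)=U(\lambda)+V(\lambda)(\lambda H)^NG,
\end{equation}
with constant matrices $H\in\mathbb R^{m\times m}$ and $G\in\mathbb R^{m\times d}$. After multiplication by $\det(I-\lambda H)$, both $U$ and $V$ are polynomials of degree at most $m+2$.
\end{lemma}

\begin{proof}
The pairs $(F_{k,l},G_{k,l})$ lie in a compact set. Apply Ramsey's theorem to finer and finer finite partitions of this set, and pass to a diagonal sequence. This gives $0<n_1<n_2<\cdots$ such that $(F_{n_i,n_j},G_{n_i,n_j})$ tends to a limit $(F,G)$ as $i\to\infty$, uniformly in $j>i$. After passing to a subsequence, $(F_{0,n_i},G_{0,n_i})$ also has a limit $(F',G')$. For $k<l<l'$ we have
\[
F_{k,l'}=F_{k,l}F_{l,l'},\qquad G_{k,l'}=G_{k,l}F_{l,l'}+G_{l,l'} .
\]
In the limit these identities give $F^2=F$ and $GF=0$.

Take $k_l=n_{i+l}$ for $l\ge1$, and let $i\to\infty$. The product tends to
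\[
\Phi(\lambda,N)=(F'+\lambda BG')(F+\lambda BG)^{N+1}.
\]
With $H=GB$, the two identities imply
\begin{align*}
(F+\lambda BG)^{N+1}&=F+\sum_{l=1}^NF(\lambda BG)^l+(\lambda BG)^{N+1}\\
&=F+\lambda FB(I-\lambda H)^{-1}G+\lambda\big(B-FB(I-\lambda H)^{-1}\big)(\lambda H)^NG .
\end{align*}
This gives \eqref{eq:Phi}, and Cramer's rule gives the degree bounds.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $M=mS$, and assume first that $M\le t$. Define
\[
r=\max\Big\{2\eps,\frac M{4t}\Big\}\le\frac14,\qquad a=\lceil1/r\rceil,\qquad\Omega=\{0,\dots,m\}^S .
\]

\emph{Step 1: the system and the schedules.}
Take the quadrature rule above for polynomials $R$ of degree at most $t+Ma+2S+1$. Form the direct sum of the blocks $\left[\begin{smallmatrix}0&\lambda_l\\\lambda_l&0\end{smallmatrix}\right]$, with right-hand sides $c_l(1,1)^{\mathsf T}/\sqrt2$. The full system consists of one copy of this system for each $\omega\in\Omega$, with the right-hand side divided by $|\Omega|^{1/2}$. It depends only on $\kappa$, $m$, $S$ and $t$.

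In phase $j$, copy $\omega$ performs $N_j+2$ rounds of a frozen schedule, where
\[
N_j=t_j+a\omega_j ,
\]
and is then idle until the barrier. The combined schedule contains $t_j$ rounds.

Consider a fixed sequence of choices of the method, and pass to the limit of Lemma~\ref{lem:ramsey} in each phase. The residual polynomial of copy $\omega$ becomes
\begin{equation}\label{eq:R}
R(\lambda,\omega)=1-(1-\lambda)\,\mathbf e^{\mathsf T}Q_0\Phi_1(\lambda,N_1)Q_1\cdots\Phi_S(\lambda,N_S)Q_S\mathbf e .
\end{equation}
Let $\delta^2>0$ be the average of $\|R(\cdot,\omega)\|_\nu^2$ over $\Omega$. By \eqref{eq:gauss}, the limiting error is at least $\delta$. Schedules sufficiently far along the sequences of Lemma~\ref{lem:ramsey} therefore give $\err(x)\ge\delta/2$.

An adaptive method has only finitely many sequences of choices, so the same index along these sequences works for all of them. The schedule of phase $j$ then depends only on $j$ and on the recurrence and length of that phase. The run of the adaptive method coincides with the run for one fixed sequence of choices. It thus suffices to bound $\log(1/\delta)$.

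\emph{Step 2: separating the terms of $R$.}
Insert \eqref{eq:Phi} into \eqref{eq:R} and expand. This gives $R=\sum_JR_J$, where $J\subseteq\{1,\dots,S\}$ is the set of phases in which the second term of \eqref{eq:Phi} is taken. The constant 1 is included in $R_\emptyset$. The polynomial $\chi(\lambda)=\prod_j\det(I-\lambda H_j)$ has degree at most $M$. For each $\omega$ there are polynomials $f_J$ with
\begin{equation}\label{eq:RJ}
\chi R_J=\lambda^{N_J}f_J,\qquad\deg f_J\le4M,\qquad N_J=\sum_{j\in J}N_j\le t+Ma .
\end{equation}

We show that each $R_J$ is small on $\mathcal I$. Let $\eta_{j1},\dots,\eta_{jm}$ be the eigenvalues of $H_j$, and put $g_{ji}=(\lambda\eta_{ji})^a$. For all but finitely many $\lambda\in\mathcal I$, none of the $g_{ji}$ has modulus 1. For such $\lambda$ let
\[
\pi_j(z)=\prod_{i=1}^m\frac{z-g_{ji}}{1-g_{ji}}=\sum_{l=0}^m\pi_{jl}z^l .
\]
Then $\pi_j(1)=1$, and $\pi_j((\lambda H_j)^a)=0$ by the Cayley--Hamilton theorem. Hence
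\[
\sum_{l=0}^m\pi_{jl}\Phi_j(\lambda,t_j+al)=U_j(\lambda).
\]
Let $E_j$ act on functions of $\omega$ by summing over $\omega_j=l$ with the weights $\pi_{jl}$. It follows that
\[
R_J=\prod_{j\in J}(I-E_j)\prod_{j\notin J}E_j\;R .
\]
Bounding $\sum_l|\pi_{jl}|$ factor by factor, we get
\begin{equation}\label{eq:extract}
|R_J(\lambda,\omega)|\le2^S\prod_{j,i}\frac{1+|g_{ji}|}{\big|1-|g_{ji}|\big|}\;
\Big(\sum_{\omega'\in\Omega}R(\lambda,\omega')^2\Big)^{1/2}.
\end{equation}

A factor of the product equals 1 if $\eta_{ji}=0$. Otherwise it equals $\coth(|y|/2)$ with $y=a\log|\lambda\eta_{ji}|$. We have $dy/d\lambda\ge a\ge1/r$, and
\[
\int_{\mathbb R}\log\coth(|y|/2)\,dy=\pi^2/2<5 .
\]
So each factor has geometric mean at most $e^5$. From \eqref{eq:extract} and \eqref{eq:gmnorm} we conclude that
\begin{equation}\label{eq:gmRJ}
\gm(R_J)\le2^Se^{5M}\cdot6(r/\eps)^{5/4}(m+1)^{S/2}\delta .
\end{equation}

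\emph{Step 3: growth on a disc.}
Fix $\omega$ with $\|R(\cdot,\omega)\|_\nu\le\delta$. By \eqref{eq:gmpoly}, \eqref{eq:RJ}, \eqref{eq:gmRJ} and $ra\le2$,
\begin{equation}\label{eq:circle}
|\chi(\zeta)R(\zeta,\omega)|\le e^{C(M+rt)}(r/\eps)^{5/4}\gm(\chi)\,\delta,\qquad|\zeta-\rho|=2r .
\end{equation}
To remove $\chi$, replace each of its factors $\zeta-z_0$ with $|z_0-\rho|<2r$ by
\[
2r-\overline{(z_0-\rho)}\,(\zeta-\rho)/(2r),
\]
and call the result $\widetilde\chi$. Then $|\widetilde\chi|=|\chi|$ on the circle in \eqref{eq:circle}.

On the disc $|\zeta-\rho|\le r$, a replaced factor has modulus at least $r$, while the original factor has geometric mean at most $3r$. A factor that was not replaced has modulus at least $|z_0-\rho|-r$ there, and geometric mean at most $|z_0-\rho|+r$. Thus $|\widetilde\chi|\ge3^{-M}\gm(\chi)$ on this disc. The maximum principle for $\widetilde\chi R$ shows that the hypothesis of Lemma~\ref{lem:two}(i) holds with
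\[
K=C\big(M+rt+\log(r/\eps)\big).
\]
Since $M\le4rt$, we obtain
\[
\log(1/\delta)\le C\big(1+t\sqrt{\eps r}\big)\le C\big(1+t\eps+\sqrt{Mt\eps}\big).
\]

Finally, if $M>t$, carry out Step 1 with $a=0$. Then $R$ does not depend on $\omega$ and has degree at most $4t$. Lemma~\ref{lem:two}(ii) gives $\log(1/\delta)\le C(1+t\sqrt\eps)\le C(1+\sqrt{Mt\eps})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A method with $W$ sweeps and at most $S$ barriers has $S'\le\min\{S,W\}$ barriers. If it achieves accuracy $e^{-L}$ and $L_0$ is large enough, Theorem~\ref{thm:lower} gives
\[
W\ge\kappa L/C\qquad\text{or}\qquad WS'\ge\kappa L^2/C .
\]
Each alternative implies both $W\ge\kappa L^2/(C(S+L))$ and $W\ge\sqrt\kappa L/C$.

For the upper bound let $L\ge2$. If $S\ge166L$, apply Theorem~\ref{thm:upper} with
\[
p=\lceil\kappa(83L/S)^2\rceil\le\kappa,\qquad k=\lceil82L\sqrt{\kappa/p}\,\rceil\le83L\sqrt{\kappa/p}\le S .
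\]
The error is at most $3e^{-2L}\le e^{-L}$. The number of sweeps is $kp\le83L\sqrt{\kappa p}\le C(\sqrt\kappa L+\kappa L^2/S)$.

If $S<166L$, run $x\leftarrow Tx+c$ from $x=0$ in one phase of length $t=\lceil\kappa L\rceil\le C\kappa L^2/(S+L)$. Lemma~\ref{lem:rounds} with $h=A^{-1}|c|$ gives $\err(x)\le\rho^t\le e^{-L}$.
\end{proof}

\section{Delays of one step}\label{sec:one}

One might hope to escape Theorem~\ref{thm:lower} on a machine with balanced load and fast communication. We now consider \emph{stationary} phases, for which $F_k=F$ and $G_k=G$ do not depend on $k$. They may differ from phase to phase.

Suppose that every process updates at every instant. Write $T=T_0+T_1$, where $T_0$ holds the entries for which current values are read, and $T_1$ holds the remaining entries, for which the values are one step old. The phase then is
\begin{equation}\label{eq:delay}
X^{k+1}=X^kF+(T_0X^k+T_1X^{k-1})BG,
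\end{equation}
started with $X^{-1}=X^0$.

Let $\Gamma\ge1$. We call the method \emph{$\Gamma$-stable} if $\|Q_j\|\le\Gamma$ for all $j$, and if all solutions of \eqref{eq:delay} satisfy
\[
\|X^k\|_{\rm F}\le\Gamma\big(\|X^0\|_{\rm F}+\|X^{-1}\|_{\rm F}\big),\qquad k\ge0,
\]
in the Frobenius norm. This is required for each phase, each admissible $T$, each such decomposition of $T$, and arbitrary $X^0$ and $X^{-1}$.

The method of Section~\ref{sec:upper} is $C\kappa$-stable. Indeed, during a phase only the column $y$ changes, and by induction it stays bounded entrywise by $(I-P)^{-1}(|y^0|+|y^{-1}|+|c+\sigma v^k|)$.

\begin{theorem}\label{thm:one}
Let $\kappa\ge320000$. Consider a $\Gamma$-stable method with $S$ stationary phases of total length $t$, with arbitrary $d$ and $m$. There are an admissible $T=T_0+T_1$ with zero diagonal and a vector $c$ such that, if phase $j$ consists of $2t_j$ steps of \eqref{eq:delay}, then
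\[
\log\frac1{\err(x)}\le C\Big(1+\frac t\kappa+\sqrt{\frac{tS\log(\Gamma\kappa)}\kappa}\Big).
\]
\end{theorem}

Note that $2t_j$ steps of \eqref{eq:delay} contain $t_j$ rounds. If $\Gamma$ is polynomial in $\kappa$, the theorem gives the lower bound in \eqref{eq:law} up to a factor of order $\log\kappa$. For $S=1$ and $t\to\infty$, the size of $\Gamma$ does not matter. Hence a stationary method of any order that is stable in this sense has worst-case convergence factor at least $1-C/\kappa$ under delays of one step.

The proof deduces bounds for complex eigenvalues from stability for real ones. It uses analytic discs, as in the proof of the edge-of-the-wedge theorem \cite{Rudin}.

\begin{lemma}\label{lem:disc}
Let $\zeta_0,\mu_0\in\mathbb C$ satisfy $|\zeta_0|<1$ and $|\mu_0|\le(1-|\zeta_0|)/3000$. There is a rational function $\Lambda$ without poles in the closed unit disc such that
\[
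\Lambda(\zeta)\in\operatorname{conv}\{0,1,\zeta\}\ \text{ for }|\zeta|=1,\qquad
\Lambda(\zeta_0)=\tfrac12(1+\zeta_0)(1-\mu_0).
\]
\end{lemma}

\begin{proof}
The map $s=(1-\zeta)/(1+\zeta)$ takes the disc to the right half plane. Let $s_0=u+iv$ be the image of $\zeta_0$, and let $\ell=|s_0|$. We look for $\Lambda=(1-\mu(s))/(1+s)$ with $\mu(s_0)=\mu_0$. Since
\[
\alpha_0+\alpha_1\zeta=\frac{(\alpha_0+\alpha_1)+(\alpha_0-\alpha_1)s}{1+s},
\]
the boundary condition holds if
\begin{equation}\label{eq:mu}
0\le\Re\mu(iy)\le\tfrac12,\qquad|\Im\mu(iy)|\le\tfrac12|y|\qquad\text{for all real }y .
\end{equation}
At $\zeta=-1$ it then follows by continuity.

Say that a rational function $\mu$ is \emph{of size $b$} if it has no poles in $\Re s\ge0$, is $O(|s|)$ at infinity, and satisfies $0\le\Re\mu(iy)\le b\ell$ and $|\Im\mu(iy)|\le b|y|$. Sizes add under addition and scale under multiplication by non-negative numbers. The functions $-s$ and $\ell$ are of size 1. Next consider
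\[
\mu_\pm(s)=-\frac{(s-iv)^2}{s+\ell(1\pm i)}\pm\frac{iv^2}{2\ell}.
\]
On the imaginary axis, $|s-iv|\le\sqrt5\,|s+\ell(1\pm i)|$. It follows that $0\le\Re\mu_\pm\le5\ell$ and $|\mu_\pm'|\le2\sqrt5+5<10$ there. Since $\mu_\pm(0)$ is real, $\mu_\pm$ is of size 10.

At $s_0$ we have $-\ell\le\Re\mu_\pm(s_0)\le0$ and
\[
\pm\Im\mu_\pm(s_0)=\frac{u^2(\ell\pm v)}{|s_0+\ell(1\pm i)|^2}+\frac{v^2}{2\ell}\ge\frac\ell{16}.
\]
For the last inequality, use the second term if $|v|\ge\ell/2$. Otherwise use the first term, whose denominator is at most $6\ell^2$. Now add a constant from $[0,\ell]$ to $\mu_\pm$ to make its value at $s_0$ purely imaginary, and rescale. This shows that any purely imaginary value $iy_0$ is taken at $s_0$ by a function of size $176|y_0|/\ell$.

Let $\mu$ be the sum of $-|\mu_0|s/u$, the constant $|\mu_0|+\Re\mu_0$, and the function just described for $y_0=\Im\mu_0+|\mu_0|v/u$. Then $\mu(s_0)=\mu_0$. Since $|y_0|\le2|\mu_0|\ell/u$, the function $\mu$ is of size $b=355|\mu_0|/u$. Finally,
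\[
1-|\zeta_0|\le1-|\zeta_0|^2=\frac{4u}{|1+s_0|^2}\le\frac{4u}{\max\{1,\ell\}} .
\]
Hence $b\max\{1,\ell\}\le1420/3000<1/2$, which gives \eqref{eq:mu}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\Pi_0$ and $\Pi_1$ be the $4\times4$ matrices of the permutations $(12)(34)$ and $(14)(23)$. Take $T_0=\alpha_0\Pi_0$ and $T_1=\alpha_1\Pi_1$, where $\alpha_0,\alpha_1\ge0$ and $\alpha_0+\alpha_1\le\rho$. If all four rows of $X^k$ equal $\xi^k$, then \eqref{eq:delay} reads
\[
\xi^{k+1}=\xi^kF+(\alpha_0\xi^k+\alpha_1\xi^{k-1})BG .
\]
With $Y(w,z)=I-zF-zwBG$, this is equivalent to
\begin{equation}\label{eq:gen}
\Big(\sum_{k\ge0}\xi^kz^k\Big)Y(\alpha_0+\alpha_1z,z)=\xi^0+\alpha_1z\,\xi^{-1}BG .
\end{equation}
Stability with $\xi^0=0$ and $\alpha_1=\rho$ gives $\|BG\|\le2\Gamma$. Stability with $\xi^{-1}=0$ shows that $Y(\alpha_0+\alpha_1z,z)$ is invertible for $|z|<1$, with
\begin{equation}\label{eq:Y}
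\|Y(\alpha_0+\alpha_1z,z)^{-1}\|\le\Gamma/(1-|z|).
\end{equation}

Put $M=S\log(\Gamma\kappa)$, and define
\[
r=\max\Big\{16\eps,\ \frac{\min\{M,t\}}{20000\,t}\Big\}\le\frac1{20000},\qquad\varrho=1-r .
\]
Let $\Lambda$ be a function from Lemma~\ref{lem:disc}, and let $0\le\tau\le1$. For $|\zeta|=1$, the number $\tau\rho\varrho\Lambda(\zeta)$ has the form $\alpha_0+\alpha_1\varrho\zeta$ with $\alpha_0,\alpha_1\ge0$ and $\alpha_0+\alpha_1\le\rho$. By \eqref{eq:Y}, the function
\[
\det Y(\tau\rho\varrho\Lambda(\zeta),\varrho\zeta)
\]
has no zeros on the unit circle. For $\tau=0$ it has none in the disc either, again by \eqref{eq:Y}. The argument principle shows that the same is true for $\tau=1$. The maximum principle now gives
\begin{equation}\label{eq:Ydisc}
\|Y(\rho\varrho\Lambda(\zeta_0),\varrho\zeta_0)^{-1}\|\le\Gamma/r .
\end{equation}

From now on let $\alpha_0=\lambda\varrho/(1+\varrho)$ and $\alpha_1=\lambda/(1+\varrho)$, so that $\alpha_0+\alpha_1=\lambda$. For $\xi^{-1}=\xi^0$ we have $\xi^k=\xi^0\Psi_k(\lambda)$, where $\Psi_k$ is a matrix polynomial of degree at most $k$. Let $\lambda$ be complex with $|\lambda-\rho|\le r$. For $z=\varrho\zeta_0$,
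\[
\alpha_0+\alpha_1z=\rho\varrho\cdot\tfrac12(1+\zeta_0)(1-\mu_0),\qquad
\mu_0=1-\frac{2\lambda}{\rho(1+\varrho)},\qquad|\mu_0|\le3r .
\]
Lemma~\ref{lem:disc} and \eqref{eq:Ydisc} therefore apply whenever $|\zeta_0|\le1-9000r$. So $Y(\alpha_0+\alpha_1z,z)^{-1}$ exists and has norm at most $\Gamma/r$ on the disc $|z|\le\varrho(1-9000r)$. Identity \eqref{eq:gen} also holds for complex $\lambda$, and Cauchy's estimate gives
\begin{equation}\label{eq:Psi}
\|\Psi_k(\lambda)\|\le3\Gamma^2r^{-1}e^{Crk},\qquad|\lambda-\rho|\le r .
\end{equation}

The residual polynomial $R$ of the method is given by \eqref{eq:R}, with $\Phi_j$ replaced by the polynomial $\Psi_{2t_j}$ of phase $j$. Its degree is at most $2t+1$. Let $T$ be the direct sum of the $4\times4$ matrices for $\lambda=\lambda_l$, the quadrature nodes for this degree, with right-hand sides $c_l(1,1,1,1)^{\mathsf T}/2$. By \eqref{eq:gauss}, $\err(x)\ge\delta:=\|R\|_\nu$. We may assume that $\delta<1$.

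If $M>t$, the assertion follows from Lemma~\ref{lem:two}(ii). Otherwise $M\le Crt$. Since $r\ge\eps$, \eqref{eq:Psi} then gives $|R(\lambda)|\le e^{C(M+rt)}\le e^{Crt}$ for $|\lambda-\rho|\le r$. Apply Lemma~\ref{lem:two}(i) with $K=Crt+\log(1/\delta)$. As $2\sqrt{\eps/r}\le1/2$, we obtain
\[
\log(1/\delta)\le6+Ct\sqrt{\eps r}\le C\big(1+t\eps+\sqrt{Mt\eps}\big). \qedhere
\]
\end{proof}

\section{Discussion}

The asynchronous first order method needs about $\kappa L$ sweeps. By Theorem~\ref{thm:main}, the best worst-case speedup over it is of order
\[
\min\{1+S/L,\ \sqrt\kappa\}.
\]
A bounded number of barriers per digit thus gains only a constant factor. To reach the Chebyshev complexity, the number of barriers must be a fixed fraction of the number of sweeps.

Between these extremes the method of Section~\ref{sec:upper} can improve on both classical choices. Suppose that a barrier costs as much as $b$ sweeps, where $1\le b\le\kappa$. Theorem~\ref{thm:main} shows that the least total cost $W+bS$ is of order $L\sqrt{\kappa b}$, and this is attained with $p=\lfloor b\rfloor$. For $b=\sqrt\kappa$ the cost per digit is of order $\kappa^{3/4}$. It is of order $\kappa$ both for the asynchronous first order method and for Chebyshev iteration with a barrier after each step.

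Theorem~\ref{thm:upper} covers threads that own many rows and update them in any order, since these are particular schedules. The lower bounds allow every off-diagonal read to be stale, and they concern the worst case. They are therefore compatible with the good behavior observed in \cite{CFS} for small numbers of threads.

The lower bounds also depend on the class of methods. They do not cover coefficients that vary from row to row, auxiliary unknowns attached to the entries of $T$, or coarse grid corrections. Nor do they cover protocols in which a process uses time stamps to wait for its neighbors, which can reproduce a synchronous iteration without a global barrier \cite{Awerbuch}.

\section{Conclusion}

For symmetric non-negative $T$ and methods of Richardson type, we have determined the worst-case number of sweeps as a function of $\kappa$, the accuracy and the number of barriers, up to absolute constants. The need for tight coupling that was observed in \cite{CFS} is shared by every method of this class that guarantees the Chebyshev rate. Higher order, non-stationary coefficients and adaptivity at the barriers do not remove it. On the other hand, each intermediate amount of synchronization can be used in full by a method that stores five vectors and whose coefficients do not depend on the delays.

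The constants have not been optimized, and we have not tested the method numerically. We do not know whether the logarithmic factor in Theorem~\ref{thm:one} can be removed for fixed $m$.

\end{document}
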